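# Contextual Dynamic Pricing with Unknown Noise: Compare-then-UCB Strategy, Optimal Regrets in Every Dimension, and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual dynamic pricing with binary feedback, a valuation that is linear in $d$ features, and an unknown Lipschitz noise distribution. When revenue falls at most quadratically around the optimal price, Luo, Sun and Liu (2022) proved a regret of $\tilde O(d^2T^{2/3})$. We determine the minimax regret jointly in the horizon, the dimension, and the order $\alpha\ge1$ of smoothness at the optimal price. Up to logarithmic factors, it is
$$T^{\frac{\alpha+1}{2\alpha+1}}+\min\{\sqrt{dT},\,T^{3/4}\}.$$
Their setting is $\alpha=2$. We need no differentiability, unimodality or covariance condition. Our policy, *Compare-then-UCB* (CoUCB), takes one budget parameter in place of $\alpha$, and we prove that it attains the entire optimal trade-off between smoothness levels. For example, in fixed dimension a single policy has regret $\tilde O(T^{3/5})$ under 2nd-order smoothness and $\tilde O(T^{7/10})$ without it. Given the first guarantee, the second cannot be improved beyond logarithms.

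## 1 Introduction

A seller who learns demand from sales pays for that information with lost revenue. When products and customers differ, the seller must learn both how features shift valuations and how valuations are dispersed. This paper determines the cost of doing both.

We consider the linear valuation model $v_t=x_t^\top\theta_0+z_t$. The parameter $\theta_0\in\mathbb R^d$ and the noise CDF $F$ are unknown, and the seller only sees whether each price was accepted. Luo, Sun and Liu [13] proved a regret of $\tilde O(d^2T^{2/3})$ when $F$ is Lipschitz and revenue is 2nd-order smooth at the optimal price. With different tuning, they proved $\tilde O(dT^{3/4})$ under the Lipschitz assumption alone.

Later work reached the exponent $2/3$ in the Lipschitz case. It reached $3/5$ by assuming that $F$ is globally twice smooth, which is much stronger than smoothness at the optimum. Table 1 lists the closest results.

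**Table 1:** Regret bounds. The notation $\tilde O_d$ hides factors depending on $d$.

| Assumptions | Upper bound | Lower bound |
|---|---|---|
| Lipschitz $F$ | $\tilde O_d(T^{2/3})$ [18, 6] | $\tilde\Omega(T^{2/3})$ [21] |
| Lipschitz $F$, order 2 at the optimum | $\tilde O(d^2T^{2/3})$ [13] | exponent $3/5$ [13] |
| Globally $\beta$-Hölder $F$ | $\tilde O_d(T^{\frac{\beta+1}{2\beta+1}})$ [7] | matching for fixed $d$ [7] |
| Twice smooth $F$, strongly unimodal revenue | $\tilde O(T^{3/5}+\sqrt{dT})$ [5] | matching for fixed $d$ [5] |
| Lipschitz $F$, any order $\alpha\ge1$ at the optimum | $\tilde O(T^{\frac{\alpha+1}{2\alpha+1}}+\min\{\sqrt{dT},T^{3/4}\})$ (this work) | matching for every $d$ (this work) |

We make three contributions.

1. **Upper bounds for every order and dimension.** Under the assumptions of [13, Theorem 1], CoUCB has regret $\tilde O(T^{3/5}+\min\{\sqrt{dT},T^{3/4}\})$. This is one case of a bound that holds for every modulus of continuity of the revenue at its peak.

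2. **Matching lower bounds.** Both terms are necessary, even with an identity covariance matrix. For $\alpha=2$, the minimax regret is therefore, up to logarithms, $T^{3/5}$ for $d\le T^{1/5}$, $\sqrt{dT}$ for $T^{1/5}\le d\le\sqrt T$, and $T^{3/4}$ for larger $d$.

3. **The price of adaptation.** We identify all optimal pairs of guarantees that one policy can have at two smoothness orders. With a given budget, CoUCB attains the trade-off for all orders at once.

The new step is to learn $\theta_0$ only as far as pricing requires. Uniform random pricing estimates $\theta_0$ globally, at a constant loss per sample. CoUCB instead compares pairs of similar customers at nearly optimal prices. This determines $x^\top\theta_0$ up to a separate shift in each group of similar customers, and a separate bandit in each group absorbs the shift. Convexity of the optimal revenue shows that all these bandits together cost as much as one, up to logarithms.

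## 2 Related Works

**Non-Contextual Dynamic Pricing.** Kleinberg and Leighton [11] initiated the regret analysis of posted prices. Wang, Chen and Simchi-Levi [20] obtained the rate $T^{(\beta+1)/(2\beta+1)}$ for globally smooth multimodal revenue.

**Contextual Dynamic Pricing.** Our model is that of [13, 14, 4, 21]. Running UCB on a grid of offsets from an estimated valuation is due to Luo, Sun and Liu [14, 13]. The exponent $2/3$ was attained for Lipschitz noise in [18, 6] and for non-Lipschitz noise in [22]. Faster rates for globally smooth noise were proved under strong unimodality in [19, 10, 5], under feature diversity and a shape condition in [3], and without shape conditions in [7].

The closest results are [5] and [7]. The first separates the dimension from the nonparametric term, but needs a twice smooth $F$ and two-sided quadratic growth of the revenue loss. The second allows multimodal revenue, but needs global smoothness of known order and is shown to be optimal for fixed $d$. For $\beta\in[1,2]$, global $\beta$-Hölder smoothness implies our assumption with $\alpha=\beta$, by the first-order condition. Both papers allow arbitrary context sequences, whereas we keep the i.i.d. contexts of [13].

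**Bandit Algorithms.** We use the UCB algorithm of [1] and count nearly optimal arms as in [2]. For continuum-armed bandits without contexts, Locatelli and Carpentier [12] proved that adaptation to smoothness is costly, and Hadiji [8] attained the optimal trade-off. Our trade-off has the same exponents, and Theorem 2 adapts their lower-bound construction to demand curves. Our stopping test follows the idea of regret-bound elimination [16].

**Semiparametric Estimation.** Our estimator is a weighted, multiscale version of the rank and conditional maximum score estimators of Han [9] and Manski [15]. Its search set comes from Maurey's sampling argument [17].

## 3 Preliminaries

**Problem Setting.** In period $t\in[T]$, the seller sees $x_t\in\mathbb R^d$, posts $p_t$, observes $y_t=1\{v_t\ge p_t\}$ and earns $p_ty_t$. The noises $z_t$ are i.i.d. with CDF $F$, and are independent of the contexts and of the seller's randomization.

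**Regret Definition.** Write $m(x)=x^\top\theta_0$ and $S=1-F$. The optimal revenue and the loss of a price $p\in\mathbb R$ are
$$w(x)=\max_p\,pS(p-m(x)),\qquad g(x,p)=w(x)-pS(p-m(x)).$$
The regret is $R_T=\sum_{t\le T}r_t$, where $r_t=g(x_t,p_t)$.

**Technical Assumptions.**

**Assumption 1** *We have $\|x_t\|_\infty\le1$ and $\|\theta_0\|_1\le W$ for a known $W\ge1$.*

**Assumption 2** *The contexts are i.i.d. from an unknown distribution with support $\mathcal X$.*

**Assumption 3** *The valuations lie in $[0,1]$.*

**Assumption 4** *The CDF $F$ is $L$-Lipschitz for a known $L\ge1$.*

**Assumption 5** *(Order $\alpha\ge1$) Every $x\in\mathcal X$ has an optimal price $p^*(x)$ such that $g(x,p)\le C_*|p-p^*(x)|^\alpha$ for all $p\in[0,1]$.*

For $\alpha=2$, these are the assumptions of [13], with valuations rescaled, the covariance condition removed, and $L$ treated as a known class constant. For $\alpha=1$, Assumption 5 follows from the others with $C_*=1+L$.

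The upper bound uses smoothness only through the average modulus
$$\omega(h)=\mathbb E\,\omega_x(h),\qquad \omega_x(h)=\min_{p\in[0,1]}\ \max_{p\le q\le p+h}g(x,q),\qquad 0<h\le1.$$
It is nondecreasing. Since $g(x,q)=g(x,1)$ for $q\ge1$, Assumption 5 gives $\omega(h)\le C_*h^\alpha$.

Throughout, we set
$$\ell=\log(4dT),\qquad \nu=\frac1{4L},\qquad \mathfrak D=\min\{\sqrt{dT},T^{3/4}\}.$$
In the upper-bound analysis, $\lesssim$, $O(\cdot)$, $c$ and $C$ involve constants depending only on $L$ and $W$. The notation $\tilde O$ also hides powers of $\ell$ and constants depending on $\alpha$ and $C_*$.

## 4 Algorithm

CoUCB maintains a pricing rule $a:\mathcal X\to[0,1]$ and a revenue forecast $\hat w:\mathcal X\to[\nu,1]$. We call $(a,\hat w)$ *$\Delta$-accurate* if
$$\mathbb E\,\varepsilon(x)\le\Delta,\qquad \varepsilon(x):=g(x,a(x))+|\hat w(x)-w(x)|.$$
The choice $a\equiv1/2$, $\hat w\equiv1$ is 1-accurate. Each episode tries to halve $\Delta$. Define
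$$A=c_0\ell^2,\qquad n(\Delta,h)=\Big\lceil A^{11}\,\frac{h^{-1}+\min\{d,\Delta^{-2}\}}{\Delta^2}\Big\rceil,$$
where $c_0=c_0(L,W)$ is sufficiently large. Hidden constants do not depend on $c_0$ until it is fixed at the end of the proof.

**Algorithm 1** *Compare-then-UCB* (CoUCB)

1. **Input:** horizon $T$ and budget $M\ge\sqrt T$. Set $a_0\equiv1/2$ and $\hat w_0\equiv1$. Set the incumbent rule to $a^\circ=a_0$ and its certified revenue to $v^\circ=0$.
2. **For** $k=0,1,\dots$, set $\Delta_k=2^{-k}$, $h_k=1/(M\Delta_k)$ and $n_k=n(\Delta_k,h_k)$.
   - If fewer than $5n_k$ periods remain, go to line 3.
   - Run Algorithm 2 on $(a_k,\hat w_k,\Delta_k,h_k)$ to obtain $(a_{k+1},\hat w_{k+1})$.
   - Price with $a_{k+1}$ for $n_k$ periods, and let $\bar v$ be the average revenue. If $\bar v-\Delta_k>v^\circ$, set $(a^\circ,v^\circ)=(a_{k+1},\bar v-\Delta_k)$.
   - Throughout these $5n_k$ periods, track $\sum_t(v^\circ-p_ty_t)$ from the start of the episode. As soon as it exceeds $An_k\Delta_k$, go to line 3.
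3. Price with $a^\circ$ until the end.

An episode that starts has $M/\Delta_k\le T$, so $h_k\le T/M^2\le1$. The grid becomes coarser as the target accuracy improves, which keeps the cost of searching it near $M$. The stopping test protects the seller once the grid is too coarse for the instance.

Nominal prices outside $[0,1]$ are clipped before posting. This almost surely leaves the feedback unchanged and never lowers revenue, so it suffices to bound $g$ at the nominal prices.

**Algorithm 2** Inner Refinement, with input $(a,\hat w,\Delta,h)$. Each step takes $n=n(\Delta,h)$ periods.

1. **(Cells)** Price with $a$, and let $\hat P$ be the empirical law of $\hat w(x_t)$. Starting from $(0,1]$, repeatedly bisect every interval $I$ with $|I|\hat P(I)>\Delta$. Each final interval $I$ defines a *cell* $\{x:\hat w(x)\in I\}$ of width $b_I=|I|$.

2. **(Comparison)** Within each cell, pair the first arrival with the second, the third with the fourth, and so on. Let $\mathcal T=\{2^i\Delta:\ i\ge1,\ 2^i\Delta\le8/\nu+4W\}$.
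   - When a pair opens, draw $\tau\in\mathcal T$ with probability $\Delta/\tau$, and set $\tau=0$ with the remaining probability. Draw independent $U\sim\mathrm{Unif}[-3\tau,3\tau]$ and $Z\sim\mathrm{Unif}[-\tau,\tau]$.
   - Offer $a(x)+U$ to the first member $x$. Offer $a'+U+Z$ to the second member $x'$, where $a'=a(x)\hat w(x')/\hat w(x)$. Call the responses $y$ and $y'$.
   - With $D_\theta=a(x)-a'-(x-x')^\top\theta$, compute
   $$\hat\theta\in\arg\min_{\theta\in\Theta}\sum_{\text{complete pairs}}\frac\tau\Delta\,(y-y')\,1\{Z\le D_\theta\},$$
   and set $f(x)=x^\top\hat\theta$. Here $\Theta$ consists of the averages of $\lceil W^2A^6/\Delta^2\rceil$ points from $\{0,\pm W\mathbf e_1,\dots,\pm W\mathbf e_d\}$, with repetitions allowed.

3. **(Bins)** Price with $a$. Let $\bar f_I$ be the average of $f$ over the arrivals in cell $I$, or $0$ if there are none. Divide the cell into *bins* according to the sign of $f(x)-\bar f_I$ and the integer $\lfloor A\log(1+|f(x)-\bar f_I|/b_I)\rfloor$.

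4. **(UCB)** Run a separate UCB in each bin. The arms are the integers $j$ with $|jh|\le3W+2$. Arm $j$ offers $f(x)+jh$ and has reward $(f(x)+jh)y$. Its index after $k$ pulls is its average reward plus $14W\sqrt{\ell/k}$, or $+\infty$ if $k=0$.

**Output.** In each visited bin, let $\hat\jmath$ be the most pulled arm and $\hat s$ its observed sale frequency. Let $a^+(x)$ be $f(x)+\hat\jmath h$ clipped to $[0,1]$. Let $\hat w^+(x)$ be $(f(x)+\hat\jmath h)\hat s$ clipped to $[\nu,1]$. Elsewhere, set $(a^+,\hat w^+)=(1/2,1)$.

## 5 Regret Analysis

### 5.1 Upper Bounds

We first analyze one episode. All proofs for this subsection are in Appendix A. For real $m,u$ and $b\ge0$, define
$$V(m)=\sup_u\,(m+u)S(u),\qquad G(m,u)=V(m)-(m+u)S(u),$$
$$\Gamma(m,b)=V(m+b)+V(m-b)-2V(m).$$
Then $w(x)=V(m(x))$ and $g(x,p)=G(m(x),p-m(x))$. We call $p-m(x)$ the *residual* of the price. The second difference $\Gamma$ controls both the cost of giving two customers the same residual and the spread of the nearly optimal residuals.

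**Lemma 1** *Under Assumptions 1–4, the following hold.*

*(a) $V$ is convex with slopes in $[0,1]$, and its slopes are at least $\nu$ to the right of $\min m(\mathcal X)$. For $x\in\mathcal X$, we have $\nu\le w(x)\le1$, and $g(x,\cdot)$ is $(1+L)$-Lipschitz.*

*(b) $\Gamma(m,b)$ is nonnegative, nondecreasing and 1-Lipschitz in $b$, and 2-Lipschitz in $m$. Also, $\Gamma(m,b/A)\le\Gamma(m,b)/A$.*

*(c) $G(m',u)\le2G(m,u)+\Gamma(m,|m'-m|)$ for all $m,m',u$.*

*(d) If $m\in m(\mathcal X)$ and $0<b\le1$, then $b\min\{|u-u'|,1\}\lesssim\Gamma(m,b)+G(m,u)+G(m,u')$.*

*(e) If $x\in\mathcal X$, $p\in[0,1]$, $u=p-m(x)$ and $\tau\ge4g(x,p)/\nu$, then $S(u-\tau)-S(u+\tau)\ge\frac\nu4\min\{\tau,1\}$.*

The next three results concern an uninterrupted run of Algorithm 2 under Assumptions 1–4 and the condition
$$(a,\hat w)\text{ is }\Delta\text{-accurate},\qquad \Delta,h\in(0,1],\qquad\omega(h)\le\Delta/A,\qquad4n\le T.\tag{H}$$
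Write $I(x)$ for the cell of $x$. Expectations over $x$ refer to a fresh context.

**Lemma 2** *With probability $1-O(T^{-2})$,*
$$\sum_I\frac1{b_I}\lesssim\frac\ell\Delta,\qquad\mathbb E\,\Gamma(m(x),Cb_{I(x)})\lesssim\ell\Delta$$
*for every fixed $C$, where the second hidden constant depends on $C$.*

Let $e(x)=f(x)-m(x)$, $e_I=\mathbb E[e(x)\mid I]$ and $\eta(x)=|e(x)-e_{I(x)}|$. The comparison step makes the estimation error nearly constant in each cell.

**Lemma 3** *With probability $1-O(T^{-2})$, we have $\mathbb E\,\eta(x)\lesssim\Delta/A$, and Step 2 has regret $O(n\ell\Delta)$.*

**Proposition 1** *With probability $1-O(T^{-2})$, Algorithm 2 has regret $O(n\ell\Delta)$ and its output is $\Delta/2$-accurate.*

Iterating gives the main result. The policy knows neither $\omega$ nor the value of $h$ in the bound.

**Theorem 1** *Under Assumptions 1–4, CoUCB with any budget $M\ge\sqrt T$ satisfies*
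$$\mathbb E R_T\le C(L,W)\,\ell^{25}\Big[M+\mathfrak D+\inf_{0<h\le1}\Big(T\omega(h)+\frac T{Mh}\Big)\Big].$$
*Consequently, for every $\alpha\ge1$ for which Assumption 5 holds,*
$$\mathbb ER_T=\tilde O\big(M+TM^{-\alpha/(\alpha+1)}+\mathfrak D\big).$$
*The budget $M=T^{(\alpha+1)/(2\alpha+1)}$ gives $\mathbb ER_T=\tilde O(T^{(\alpha+1)/(2\alpha+1)}+\mathfrak D)$.*

When $M$ is a fixed power of $T$, restarting on doubling horizons gives the last two bounds without knowledge of $T$.

### 5.2 Lower Bounds

Let $\mathcal P_\alpha$ be the class of $d$-dimensional instances satisfying Assumptions 1–5 with order $\alpha$. Its constants are fixed, with $W\ge1$, $L\ge5$ and $C_*\ge C(\alpha)$ for a sufficiently large $C(\alpha)$. The following two theorems are proved in Appendix B.

**Theorem 2** *Fix $\alpha\ge1$, and let $T$ be sufficiently large in terms of $\alpha$. For $\sqrt T\le M\le T^{(\alpha+1)/(2\alpha+1)}$, there is an instance $P_0\in\bigcap_{\alpha'\ge1}\mathcal P_{\alpha'}$ with the following property. Every policy with expected regret at most $M$ on $P_0$ has expected regret at least $c(\alpha)\,TM^{-\alpha/(\alpha+1)}$ on some instance in $\mathcal P_\alpha$.*

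**Theorem 3** *For all $d$ and $T$, every policy has expected regret at least $c\,\mathfrak D$ on some instance in $\bigcap_{\alpha\ge1}\mathcal P_\alpha$, where $c>0$ is absolute.*

Take $M=T^{(\alpha+1)/(2\alpha+1)}$ in Theorem 2. Then every policy has regret $\Omega(M)$, either on $P_0$ or on another instance in $\mathcal P_\alpha$. Combining this with Theorems 1 and 3 gives the minimax rate.

**Corollary 1** *For every $\alpha\ge1$, uniformly in $d$,*
$$\inf_{\text{policies}}\ \sup_{\mathcal P_\alpha}\ \mathbb ER_T=\tilde\Theta\Big(T^{\frac{\alpha+1}{2\alpha+1}}+\min\{\sqrt{dT},T^{3/4}\}\Big).$$

**Corollary 2** *Let $1\le\alpha<\alpha'$ and $\max\{\mathfrak D,T^{\frac{\alpha'+1}{2\alpha'+1}}\}\le M\le T^{\frac{\alpha+1}{2\alpha+1}}$. Among policies with regret $\tilde O(M)$ on $\mathcal P_{\alpha'}$, the best worst-case regret on $\mathcal P_\alpha$ is $\tilde\Theta(TM^{-\alpha/(\alpha+1)})$. CoUCB with budget $M$ attains it.*

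The upper bound here is Theorem 1. For the lower bound, apply Theorem 2 with the policy's bound $M'=\tilde O(M)$, taken to be at least $M$. If $M'$ exceeds the range of that theorem, use Corollary 1.

For $\alpha'=2$, $\alpha=1$ and fixed $d$, the optimal exponent pairs are therefore $(\kappa,1-\kappa/2)$ with $3/5\le\kappa\le2/3$. The pair $(3/5,7/10)$ improves both exponents of [13] with one tuning.

**Remark 1** *All lower-bound instances have unique optimal prices and $\mathbb E[(1,x^\top)^\top(1,x^\top)]=\mathbb I$. They therefore also satisfy the covariance condition of [13].*

## 6 Conclusion

We have determined, up to logarithms, the minimax regret in every dimension and for every order of smoothness at the optimal price, together with the cost of not knowing that order.

The result is statistical. The search over $\Theta$, performed $O(\log T)$ times, takes time polynomial in $T$ for fixed $d$, but we give no implementation polynomial in $d$. The logarithmic factors are large and have not been optimized. Efficient computation and non-i.i.d. contexts are natural next questions.

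## Appendix A: Proofs of the Upper Bounds

Each step is analyzed conditionally on the earlier steps and their good events. "With high probability" means with probability $1-O(T^{-2})$. Cells and bins of probability zero are ignored. Under (H), each of $A$, $1/\Delta$ and $1/h$ is at most $T$.

We use the following Chernoff bound repeatedly. Given $O(T)$ fixed sets of contexts, with high probability the number $N$ of arrivals in each set during a step satisfies
$$n\pi/2-C\ell\le N\le2n\pi+C\ell,\tag1$$
where $\pi$ is the probability of that set.

### A.1 Proof of Lemma 1

(a) The noise is bounded, so $V$ is finite. It is a supremum of affine functions with slopes in $[0,1]$.

Let $m=m(x)$. Then $S(-m)=1$ and $S(1-m)=0$. The price $1/(2L)$ sells with probability at least $1/2$, so $\nu\le w(x)\le1$. The sale probability at an optimal price is thus at least $\nu$, and it is a subgradient of $V$ at $m$. Applying this at $\min m(\mathcal X)$ gives the slope bound.

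Revenue equals $p$ for $p\le0$, vanishes for $p\ge1$, and is $(1+L)$-Lipschitz in between.

(b) The function $\Gamma(m,\cdot)$ is convex and vanishes at $0$. Its derivative is $V'(m+b)-V'(m-b)\in[0,1]$ almost everywhere. The derivative in $m$ lies in $[-2,2]$.

(c) This follows from $G\ge0$ and the identity $G(m+b,u)+G(m-b,u)=2G(m,u)+\Gamma(m,b)$.

(d) Let $u<u'$ and $\sigma=G(m,u)+G(m,u')$. The claim is trivial if $\sigma\ge\nu/2$. Otherwise the prices $p=m+u$ and $p'=m+u'$ both earn at least $\nu/2$. They therefore lie in $(0,1)$, and $S(u')\ge\nu/2$. From $p'S(u')\le pS(u)+\sigma$ we obtain
$$\tfrac\nu2(u'-u)\le S(u)-S(u')+\sigma.$$
Next, add the inequalities
$$V(m+b)\ge V(m)-G(m,u)+bS(u),\qquad V(m-b)\ge V(m)-G(m,u')-bS(u').$$
This gives $b(S(u)-S(u'))\le\Gamma(m,b)+\sigma$, and (d) follows.

(e) For $\tau\ge1$, the left side is 1. For $\tau\le1$, write $g=g(x,p)$. We have $(p+\tau)S(u+\tau)\le pS(u)+g$ and $S(u)\ge\nu-g$. Hence
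$$2\big(S(u)-S(u+\tau)\big)\ge\tau S(u)-g\ge\tau\nu-2g\ge\tau\nu/2.\qquad\square$$

### A.2 Proof of Lemma 2

A bisected interval has length greater than $\Delta$, so the tree has $O(\ell)$ levels. A final interval $I$ with parent $I^+$ satisfies $1/b_I<2\hat P(I^+)/\Delta$. The masses on each level sum to at most 1, which proves the first bound. That bound is immediate if the root is not bisected. In particular, there are $O(\ell/\Delta)$ cells.

Let $\pi_I$ be the probability of cell $I$. Apply Hoeffding's inequality to all dyadic intervals of length at least $\Delta/2$. With high probability $\pi_I\le\hat P(I)+\Delta$ for every cell, and hence $\pi_Ib_I\le2\Delta$.

Let $\tilde V$ agree with $V$ to the right of $\min m(\mathcal X)$ and continue with slope 1 to the left. It is a bijection of $\mathbb R$ with slopes in $[\nu,1]$. Let $m_I$ be the preimage under $\tilde V$ of the right endpoint of $I$. For $x$ in cell $I$,
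$$|m(x)-m_I|\le(b_I+\varepsilon(x))/\nu.$$
Let $\mu$ be the measure $V''$, whose total mass is at most 1. Convexity gives $\Gamma(m,b)\le b\,\mu([m-b,m+b])$. With $C'=C+1/\nu$, Lemma 1(b) then yields
$$\Gamma(m(x),Cb_I)\le2\varepsilon(x)/\nu+Cb_I\,\mu\big([m_I-C'b_I,\ m_I+C'b_I]\big).$$
For cells of a common width $b$, the points $m_I$ are $b$-separated. The intervals in this display therefore cover each point at most $2C'+1$ times per level. Taking expectations, using $\pi_Ib_I\le2\Delta$, and summing over the $O(\ell)$ levels proves the second bound. $\square$

We also record that, by Lemma 1(a), contexts $x,x'$ in the same cell $I$ satisfy
$$|m(x)-m(x')|\le(b_I+\varepsilon(x)+\varepsilon(x'))/\nu.\tag2$$

### A.3 Proof of Lemma 3

**The pair distribution.** Condition on the cell labels in Step 2, and assume (1) for the cells. The complete pairs are then independent. Each of the $k_I$ pairs in cell $I$ consists of two independent draws from the conditional law $P_I$. Define the measures
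$$Q=\sum_I\frac{k_I}n\,P_I\otimes P_I,\qquad Q_0=\sum_I\pi_I\,P_I\otimes P_I,$$
and put $\zeta=\Delta/A^3$. There are $O(\ell/\Delta)$ cells, and $\ell^2/(n\Delta)\le\zeta$. Thus (1) gives, for every function $0\le\phi\lesssim1$,
$$Q\phi\lesssim Q_0\phi+\zeta,\qquad Q_0\phi\lesssim Q\phi+\zeta.\tag3$$

**The two residuals are close.** For a pair $(x,x')$, put
$$u=a(x)-m(x),\quad q=m(x')+u,\quad g=G(m(x),u),\quad g'=G(m(x'),u).$$
Then $D:=D_{\theta_0}=q-a'$. Since $w(x)=a(x)S(u)+g$ and $w(x')=qS(u)+g'$,
$$a(x)\frac{w(x')}{w(x)}-q=\frac{a(x)g'-qg}{w(x)}.$$
Both $w$ and $\hat w$ take values in $[\nu,1]$, so $|D|\lesssim\varepsilon(x)+\varepsilon(x')+g'$. Lemma 1(b,c) and (2) give
$$g'\lesssim\varepsilon(x)+\varepsilon(x')+\Gamma(m(x),b_I/\nu).$$
By Lemma 2 and (3),
$$Q(g+g'+|D|)\lesssim\ell\Delta.\tag4$$

**Regret.** The two offered residuals are $u+U$ and $u+U+Z-D$. A pair therefore loses $O(g+g'+|D|+\tau)$. We have $\mathbb E\tau=|\mathcal T|\Delta\lesssim\ell\Delta$, and at most $O(\ell/\Delta)$ arrivals are unpaired. By (4) and Hoeffding's inequality, the regret is $O(n\ell\Delta)$ with high probability.

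**The signal.** Given $x,x',\tau$ and $Z$, the mean of $y-y'$ is $\psi_\tau(Z-D)$, where
$$\psi_\tau(s)=\mathbb E_U[S(u+U)-S(u+U+s)].$$
We have $s\psi_\tau(s)\ge0$ and $|\psi_\tau(s)|\le L|s|$.

Suppose $|s|\le2\tau$. Each point of $[u-\tau,u+\tau]$ lies between $u+U$ and $u+U+s$ with probability $|s|/(6\tau)$. The scales in $\mathcal T$ are bounded, so Lemma 1(e) gives
$$|\psi_\tau(s)|\gtrsim|s|\qquad\text{when }\tau\in\mathcal T,\ \tau\ge4g/\nu,\ |s|\le2\tau.\tag5$$

The estimator minimizes the sum over pairs of
$$X_\theta=\frac\tau\Delta(y-y')\big(1\{Z\le D_\theta\}-1\{Z\le D\}\big).$$
Its conditional mean is
$$\mathbb E[X_\theta\mid x,x']=\sum_{\tau\in\mathcal T}\frac1{2\tau}\int_{-\tau}^{\tau}|\psi_\tau(s-D)|\,1\{s\text{ is between }D\text{ and }D_\theta\}\,ds.$$
Let $\xi_\theta=|D_\theta-D|=|(x-x')^\top(\theta-\theta_0)|$. The number $s_0=\max\{|D|,|D_\theta|,4g/\nu\}$ is at most $4/\nu+2W$. Hence some $\tau\in\mathcal T$ lies in $[s_0,2(\Delta+s_0)]$. Using (5) at that scale, and the Lipschitz bound at all scales,
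$$\frac{\xi_\theta^2}{\Delta+g+|D|+\xi_\theta}\lesssim\mathbb E[X_\theta\mid x,x']\lesssim\ell\xi_\theta.\tag6$$
Moreover,
$$|X_\theta|\lesssim\frac1\Delta,\qquad\mathbb E[X_\theta^2\mid x,x']\le\sum_{\tau\in\mathcal T}\frac\Delta\tau\cdot\frac{\tau^2}{\Delta^2}\cdot\frac{\xi_\theta}{2\tau}\lesssim\frac{\ell\xi_\theta}\Delta.\tag7$$

**Inaccurate parameters have large loss.** Suppose $\bar\xi:=Q\xi_\theta\ge\Delta/A$. By (4), (6) and Cauchy–Schwarz,
$$\frac1n\,\mathbb E\sum X_\theta\gtrsim\frac{\bar\xi^2}{\ell\Delta+\bar\xi}\gtrsim\frac{\bar\xi}{\ell A}.$$
By (7), the variance of the sum is $O(n\ell\bar\xi/\Delta)$. Bernstein's inequality therefore gives
$$\sum X_\theta\ge\frac{c\,n\Delta}{\ell A^2},\tag8$$
except with probability $\exp(-c\,n\Delta^2/(\ell^3A^3))$.

With $k=\lceil W^2/\zeta^2\rceil$, we have $|\Theta|\le\min\{(2d+1)^k,(k+1)^{2d}\}$. Thus
$$\log|\Theta|\lesssim\ell A^6\min\{d,\Delta^{-2}\},\qquad\text{whereas}\qquad\frac{n\Delta^2}{\ell^3A^3}\ge c_0^2\,\ell A^6\min\{d,\Delta^{-2}\}.$$
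For large $c_0$, (8) holds with high probability for all such $\theta\in\Theta$ simultaneously.

**Some parameter has small loss.** The vector $\theta_0$ is the mean of a distribution on $\{0,\pm W\mathbf e_i\}$. An average of $k$ independent draws has mean squared prediction error at most $W^2/k$. Hence some $\theta^\circ\in\Theta$, independent of the data, satisfies $\mathbb E|x^\top(\theta^\circ-\theta_0)|\le\zeta$.

By (3), $Q\xi_{\theta^\circ}\lesssim\zeta$. By (6), (7) and Bernstein's inequality, with high probability,
$$\sum X_{\theta^\circ}\lesssim n\ell\zeta+\frac\ell\Delta\lesssim\frac{n\ell\Delta}{A^3}=\frac1{c_0}\cdot\frac{n\Delta}{\ell A^2}.$$
For large $c_0$, this is below the threshold in (8). Therefore $Q\xi_{\hat\theta}<\Delta/A$. Jensen's inequality and (3) now give $\mathbb E\eta\le Q_0\xi_{\hat\theta}\lesssim\Delta/A$. $\square$

### A.4 Proof of Proposition 1

Steps 1 and 3 have regret $O(n\Delta)$ with high probability, by Hoeffding's inequality. Lemma 3 covers Step 2. It remains to analyze Step 4 and the output.

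**The bins.** For a bin $J$ in cell $I$ with integer label $i$, put $\beta_J=2b_I\exp(i/A)/A$. The function $f$ varies by at most $\beta_J$ on $J$. For $x\in J$,
$$\beta_J\le\frac{2(b_I+|f(x)-\bar f_I|)}A\le1.\tag9$$
Summing geometric series and using Lemma 2,
$$\sum_J\frac1{\beta_J}\lesssim\frac{A^2\ell}\Delta.\tag{10}$$
This also bounds the number of bins.

By (1) and Hoeffding's inequality, with high probability every cell satisfies
$$|\bar f_I-\mathbb E[f\mid I]|\lesssim\sqrt{\frac\ell{n\pi_I}}\le b_I+\frac\ell{n\pi_Ib_I}.$$
When $n\pi_I\lesssim\ell$, this follows simply from $|f|\le W$. By (2),
$$|f(x)-\mathbb E[f\mid I]|\le\eta(x)+\big(b_I+\varepsilon(x)+\mathbb E[\varepsilon\mid I]\big)/\nu.$$
Also, $\sum_I\ell/(nb_I)\lesssim\Delta$. The numerator in (9) is therefore at most $Cb_I+\chi(x)$, where $\chi\ge0$ and $\mathbb E\chi\lesssim\Delta$. Lemmas 1(b) and 2 yield
$$\mathbb E\,\Gamma(m(x),\beta_{J(x)})\le\frac1A\,\mathbb E\big[\Gamma(m(x),Cb_{I(x)})+\chi(x)\big]\lesssim\frac{\ell\Delta}A.$$

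Let $\pi_J$ be the probability of bin $J$, and define
$$\varrho_J=\mathbb E\big[\Gamma(m(x),\beta_J)+\omega_x(h)+\eta(x)\ \big|\ J\big]\lesssim1.$$
By the preceding bound, (H) and Lemma 3,
$$\sum_J\pi_J\varrho_J\lesssim\ell\Delta/A.\tag{11}$$

**The arms in one bin.** Fix a bin $J$ in cell $I$. Put $u_j=jh+e_I$ and $\gamma_j=\mathbb E[g(x,f(x)+jh)\mid J]$. The actual residual of arm $j$ differs from $u_j$ by $\eta(x)$, so
$$\big|\gamma_j-\mathbb E[G(m(x),u_j)\mid J]\big|\le(1+L)\varrho_J.\tag{12}$$
We claim that
$$\gamma_{\min}:=\min_j\gamma_j\lesssim\varrho_J,\qquad\#\{j:\gamma_j\le s\}\lesssim\frac s{\beta_Jh}\quad\text{for all }s\ge\varrho_J.\tag{13}$$

For the first claim, take $x'\in J$. The window defining $\omega_{x'}(h)$ has its residuals in $[-W,W+2]$, and $|e_I|\le2W$. Some arm $j$ therefore satisfies $G(m(x'),u_j)\le\omega_{x'}(h)$. For $x\in J$, we have $|m(x)-m(x')|\le\beta_J+\eta(x)+\eta(x')$. Lemma 1(b,c) gives
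$$G(m(x),u_j)\le2\omega_{x'}(h)+\Gamma(m(x'),\beta_J)+\eta(x)+\eta(x').$$
Averaging over independent $x,x'\in J$ and using (12) proves the first claim.

For the second claim, let $\gamma_j,\gamma_{j'}\le s$. Average Lemma 1(d) over $J$ with $b=\beta_J$. Since $|j-j'|h\lesssim1$, this and (12) give $\beta_J|j-j'|h\lesssim s$. The count is thus $1+O(s/(\beta_Jh))$. Next apply Lemma 1(d) to the two ends of the window defining $\omega_x(h)$, and average again. This gives $\beta_Jh\lesssim\varrho_J\le s$, which absorbs the additive 1.

**UCB in one bin.** The chosen arm depends on the current context only through its bin. The successive observations of a given arm in a given bin are therefore i.i.d. There are $O(T^3)$ combinations of a bin, an arm and a sample size $k$. By Hoeffding's inequality, with high probability all average rewards and sale frequencies are within $14W\sqrt{\ell/k}$ of their means.

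On this event, an arm selected after $k\ge1$ earlier pulls has $\gamma_j-\gamma_{\min}\le28W\sqrt{\ell/k}$. Since the gaps are bounded, the final pull counts $k_j$ satisfy
$$k_j(\gamma_j-\gamma_{\min})^2\lesssim\ell.\tag{14}$$

Suppose the bin receives $N_J\ge1$ arrivals. Set
$$s_J=C_1\Big(\varrho_J+\frac{\ell^2}{N_J\beta_Jh}\Big),$$
with $C_1\ge1$ large enough that $\gamma_{\min}\le s_J/2$. For $s\ge s_J$, (13) and (14) show that the arms with $\gamma_j\in(s,2s]$ are pulled $O(\ell/(\beta_Jhs))$ times in total.

Summing over the $O(\ell)$ relevant values $s=2^is_J$ gives
$$\sum_jk_j\gamma_j\lesssim N_Js_J.\tag{15}$$
The same summation shows that arms with $\gamma_j>s_J$ receive $O(\ell/(\beta_Jhs_J))$ pulls. For large $C_1$, this is at most $N_J/2$.

The remaining pulls go to $O(s_J/(\beta_Jh))$ arms. The most pulled arm therefore satisfies
$$k_{\hat\jmath}\gtrsim N_J\beta_Jh/s_J\ge\ell^2/s_J^2.$$
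By (14), $\gamma_{\hat\jmath}\lesssim s_J$. Also, $\hat s$ is within $O(s_J)$ of this arm's mean sale probability. That mean differs from its sale probability at $x$ by at most $L(\eta(x)+\mathbb E[\eta\mid J])$. Clipping increases neither the pricing loss nor the forecast error. Hence the output error $\varepsilon^+$ satisfies
$$\mathbb E[\varepsilon^+\mid J]\lesssim s_J.\tag{16}$$

**Summing over bins.** Assume (1) for all bins. If $n\pi_J\ge4C\ell$, then $N_J\ge n\pi_J/4$, and (16) gives
$$\pi_J\,\mathbb E[\varepsilon^+\mid J]\lesssim\pi_J\varrho_J+\frac{\ell^2}{n\beta_Jh}.$$
For the other bins, the same bound follows from $\varepsilon^+\le2$. By (10) and (11),
$$\mathbb E\varepsilon^+\lesssim\frac{\ell\Delta}A+\frac{A^2\ell^3}{n\Delta h}\lesssim\frac\Delta{c_0}.$$
For large $c_0$, the output is therefore $\Delta/2$-accurate.

Finally, (1), (10), (11) and (15) bound the sum of $\gamma_{j_t}$ over Step 4 by
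$$O\Big(\frac{n\ell\Delta}A+\frac{A^2\ell^3}{\Delta h}\Big)=O(n\Delta).$$
By Azuma's inequality, with high probability the regret of Step 4 exceeds this sum by at most $O(\sqrt{n\ell})=O(n\Delta)$. $\square$

### A.5 Proof of Theorem 1

Fix $h\in(0,1]$. Put $\Delta_*=A\omega(h)+1/(Mh)$ and $v^*=\mathbb Ew(x)$. If $\Delta_k\ge\Delta_*$, then $h_k\le h$, so $\omega(h_k)\le\Delta_k/A$.

There are $O(\log T)$ episodes. Couple each started episode with its uninterrupted run. With probability $1-O(1/T)$, the following hold in every such episode.

1. If (H) holds, so does the conclusion of Proposition 1.
2. The average $\bar v$ is within $\Delta_k$ of the expected revenue of $a_{k+1}$.
3. Every partial sum of $v^*-p_ty_t-r_t$ within the episode has absolute value at most $n_k\Delta_k$.

Item 2 is Hoeffding's inequality. Item 3 is Azuma's inequality, because the summands are bounded martingale differences. The failure event contributes $O(1)$ to the expected regret. On the good event, $v^\circ$ never exceeds the expected revenue of $a^\circ$, and so $v^\circ\le v^*$.

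We show by induction that every started episode with $\Delta_k\ge\Delta_*$ satisfies (H) and is completed. The initial input is 1-accurate. Under (H), the tracked sum is at most $(C\ell+1)n_k\Delta_k\le An_k\Delta_k$, so the test does not stop the episode. Its output is $\Delta_{k+1}$-accurate. After the evaluation,
$$v^*-v^\circ\le\Delta_k/2+2\Delta_k=5\Delta_{k+1}.$$
Since $v^\circ$ never decreases, whenever the loop reaches index $k$ we have
$$v^*-v^\circ\le5\max\{\Delta_k,\Delta_*\}.\tag{17}$$

Now consider any started episode, and let $T_k\le5n_k$ be its actual length. Its tracked sum ends at no more than $An_k\Delta_k+1$. By item 3 and (17), its regret is $O(An_k\Delta_k+T_k\Delta_*)$. Note that $n_k\le T$ for such an episode.

Suppose the loop ends at index $K$. If the test ended it, then $\Delta_K<\Delta_*$. Otherwise at most $\min\{5n_K,T\}$ periods remain. In either case, (17) bounds the conditional expected regret of line 3 by $O(\min\{n_K,T\}\Delta_K+T\Delta_*)$.

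For every $k$,
$$\min\{n_k,T\}\Delta_k\lesssim A^{11}\Big(M+\min\Big\{\frac d{\Delta_k},\ \frac1{\Delta_k^3},\ T\Delta_k\Big\}\Big)\le A^{11}(M+\mathfrak D).$$
Summing gives $\mathbb ER_T\lesssim\ell A^{12}(M+\mathfrak D)+T\Delta_*$, which proves the first bound. Under Assumption 5, take $h=M^{-1/(\alpha+1)}$ to obtain the other two. $\square$

## Appendix B: Proofs of the Lower Bounds

Both constructions start from the survival function
$$S_0(u)=\begin{cases}1-(9u-1)_+^2/16,&u\le1/3,\\ 1/(4u),&1/3\le u\le2/3,\\ \frac38(5-6u)_+^2,&u\ge2/3.\end{cases}$$
Its distribution is supported on $[1/9,5/6]$. The function $S_0$ is $4.5$-Lipschitz, and $\sqrt{S_0}$ and $\sqrt{1-S_0}$ are Lipschitz. We have $uS_0(u)\le1/4$, with equality on $[1/3,2/3]$.

On that interval, $S_0\in[3/8,3/4]$ and $S_0'\in[-9/4,-9/16]$. Consider adding a continuous perturbation that is supported there and has a sufficiently small Lipschitz constant. The result is a 5-Lipschitz survival function $S$, and $\sqrt S$ and $\sqrt{1-S}$ are Lipschitz with an absolute constant.

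We use the bump $\varphi(s)=(1-\exp(1-1/|s|))_+$, with $\varphi(0)=1$. It is Lipschitz, supported on $[-1,1]$, and uniquely maximized at $0$. For every $\alpha$, it satisfies $1-\varphi(s)\le C_\alpha|s|^\alpha$. Put
$$\varphi_1(u)=\varphi(20(u-0.4)),\qquad\varphi_2(u)=\varphi(20(u-0.6)).$$
Their supports are $I_1=[0.35,0.45]$ and $I_2=[0.55,0.65]$. Below, $\kappa>0$ is a sufficiently small absolute constant.

### B.1 Proof of Theorem 2

Take $\theta_0=0$ and contexts uniform on $\{\pm1\}^d$. Let $K=\lceil M^{1/(\alpha+1)}\rceil$ and $\Delta=\kappa K^{-\alpha}$. Divide $I_2$ into $K$ equal intervals $J_i$ with centers $q_i$. Define instances $P_0,\dots,P_K$ by their revenue curves
$$\rho_0(p)=pS_0(p)+\Delta\varphi_1(p),\qquad\rho_i(p)=\rho_0(p)+2\Delta\,\varphi(20K(p-q_i)).$$
Since $\Delta K\le\kappa$, the perturbations of $S_0$ are $O(\kappa)$-Lipschitz. These are therefore valid instances.

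For $p\in[1/3,2/3]$, the loss under $P_0$ is $\Delta(1-\varphi_1(p))$. The loss under $P_i$ is at most
$$2\Delta C_\alpha(20K)^\alpha|p-q_i|^\alpha=2\kappa C_\alpha20^\alpha|p-q_i|^\alpha.$$
Prices outside that interval are at distance at least $1/60$ from the optimum and lose at most 1. Thus $P_0$ belongs to every class, and $P_i\in\mathcal P_\alpha$.

Let $N_i$ count the prices posted in $J_i$. Each such price loses $\Delta$ under $P_0$, so some $i$ satisfies
$$\mathbb E_0N_i\le\frac M{\Delta K}\le\frac{2^\alpha}\kappa M^{\frac{2\alpha}{\alpha+1}}\le\frac{2^\alpha}\kappa T^{\frac{2\alpha}{2\alpha+1}}\le\frac T8$$
for large $T$. The sale probabilities under $P_0$ and $P_i$ differ only on $J_i$. There they differ by $O(\Delta)$ and are bounded away from 0 and 1. By the chain rule, the KL divergence between the two trajectory laws is
$$O(\Delta^2\,\mathbb E_0N_i)=O(\kappa MK^{-\alpha-1})=O(\kappa).$$
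For small $\kappa$, Pinsker's and Markov's inequalities give $P_i(N_i>T/2)\le1/4+1/4$. Under $P_i$, every price outside $J_i$ loses at least $\Delta$. The expected regret is therefore at least $\Delta T/4\ge c(\alpha)TM^{-\alpha/(\alpha+1)}$. $\square$

### B.2 Proof of Theorem 3

We use Assouad's method. Let $q$ be the largest power of two not exceeding $\min\{d,\sqrt T\}$. Let $\delta=c_1\sqrt{q/T}$, where $c_1$ is sufficiently small in terms of $\kappa$.

**Contexts and parameters.** Let $H_1,\dots,H_q\in\{\pm1\}^q$ be the orthogonal rows of a Hadamard matrix. The first $q$ coordinates of a context are $\varsigma H_\iota$, where $\iota$ is uniform on $[q]$ and $\varsigma$ is an independent random sign. The other coordinates are independent random signs. The second-moment matrix of $(1,x)$ is then the identity.

For $\sigma\in\{\pm1\}^q$, let $\theta_\sigma=(\delta/q)\sum_i\sigma_iH_i$, padded with zeros. Then
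$$x^\top\theta_\sigma=\varsigma\sigma_\iota\delta,\qquad\|\theta_\sigma\|_1\le\sqrt q\,\|\theta_\sigma\|_2=\sqrt q\,\delta\le1.$$

**Noise.** Define a continuous multiplier $\lambda$ by
$$\lambda(u)=\frac{(1+2\delta)u}{u+\delta}\ \text{ on }I_1,\qquad\lambda(u)=\frac{(1-2\delta)u}{u-\delta}\ \text{ on }I_2.$$
Set $\lambda=1$ outside $(1/3,2/3)$, and interpolate linearly on the three remaining intervals. Both $\lambda-1$ and its Lipschitz constant are $O(\delta)$. Hence
$$S(u)=\lambda(u)\Big(S_0(u)+\kappa\,\frac{\varphi_1(u)+\varphi_2(u)}u\Big)$$
is a valid perturbation of $S_0$. The fraction is read as zero outside $I_1\cup I_2$.

Suppose $m=\delta$. A residual $u\in I_1$ earns $(1+2\delta)(1/4+\kappa\varphi_1(u))$. A residual $u\in I_2$ earns
$$\Big(1+2\delta-\frac{2\delta(2u-1)}{u-\delta}\Big)\Big(\frac14+\kappa\varphi_2(u)\Big).$$
Every other residual earns at most $1/4+O(\delta)$. The unique optimal residual is therefore $0.4$, and every residual outside $I_1$ loses at least $\delta/20$.

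Suppose $m=-\delta$. A residual $u\in I_2$ earns $(1-2\delta)(1/4+\kappa\varphi_2(u))$. A residual $u\in I_1$ earns
$$\Big(1-2\delta-\frac{2\delta(1-2u)}{u+\delta}\Big)\Big(\frac14+\kappa\varphi_1(u)\Big).$$
Every other residual again earns at most $1/4+O(\delta)$. The unique optimal residual is $0.6$, and every residual outside $I_2$ loses at least $\delta/20$.

The flatness of $\varphi$ gives Assumption 5 for every order, with constants independent of $\delta$. Call a price *wrong* if it is at least $1/2$ when $m=\delta$, or below $1/2$ when $m=-\delta$. Every wrong price loses at least $\delta/20$.

**Indistinguishability.** Let $\sigma$ and $\sigma'$ differ only in coordinate $i$. Their feedback laws differ only when $\iota=i$, which has probability $1/q$. Since $\sqrt S$ and $\sqrt{1-S}$ are Lipschitz, the one-period Hellinger affinity given any history is at least $1-C\delta^2/q$. The affinity between the laws of the histories is thus at least $1-Cc_1^2$. For small $c_1$, their total variation distance is at most $1/2$.

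Fix a period and a current context with $\iota=i$. That context is independent of the past, and each price is wrong under exactly one of $\sigma$ and $\sigma'$. The two probabilities of a wrong price therefore average at least $1/4$. Averaging over $\sigma$ and the contexts, and summing over periods, some $\sigma$ has expected regret at least
$$\frac{T\delta}{80}=\frac{c_1}{80}\sqrt{qT}\ge c\min\{\sqrt{dT},T^{3/4}\}.\qquad\square$$
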